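\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,bm}

\title{A short proof that filtered random signals\\ preserve spectral clustering distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tremblay, Puy, Borgnat, Gribonval and Vandergheynst showed that $O(\epsilon^{-2}\log N)$ low-pass filtered Gaussian signals recover all spectral clustering distances of an $N$-node graph with relative error $\epsilon$. Their proof quotes the Johnson--Lindenstrauss lemma. We prove their result from scratch, with the same constants. The probability of misestimating one distance, viewed as a function of the tolerance, satisfies a first-order differential inequality, and one integration gives the required bound. The argument treats both tails together and needs no moment generating function, no optimisation and no Taylor estimate.
\end{abstract}

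\noindent\textbf{Keywords:} graph filtering, spectral clustering, Johnson--Lindenstrauss lemma

\section{Introduction}
\label{sec:intro}

Spectral clustering groups the nodes of a graph according to distances computed from $k$ eigenvectors of its Laplacian. On large graphs these eigenvectors are expensive. Tremblay et al.~\cite{source} proved that the distances can instead be estimated from a few filtered random signals; see~\cite{RM} for independent work and~\cite{CSC} for extensions. Their proof leaves all the probabilistic work to the Johnson--Lindenstrauss lemma~\cite{JL}, with the constants of Achlioptas~\cite{Ach}. That lemma has itself been simplified several times~\cite{FM,IM,DG}. The simplest earlier proof we know that reaches these constants applies Chernoff's method to each of the two tails of a chi-square variable, as in~\cite[Sec.~2]{RN}. Recent accounts~\cite{GP,Li} also rest on exponential moments.

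We replace this calculation by one differential inequality, built from classical ingredients. The first is the usual device for bounding Mills' ratio~\cite{Gordon}: insert a weight in a tail integral so that it can be evaluated exactly. The second is the identity that makes this possible for gamma densities~\cite{Stein,DZ}. Tail bounds have been drawn from such identities in the context of Stein's method~\cite{NV,Saumard}. The closest work is that of Rojo and Nguyen~\cite{RN}. In even dimension, they use Poisson sums to bound each chi-square tail by a multiple of the density at its endpoint, and then find the embedding dimension numerically. Our observation is that \emph{the sum of these two bounds is controlled by the derivative of the two-sided tail probability itself}. We have not seen the lemma proved in this way.

Section~\ref{sec:background} fixes the notation. Section~\ref{sec:main} contains the statement and its whole proof. Section~\ref{sec:comparison} compares this proof with the earlier ones, and Section~\ref{sec:conclusion} concludes.

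\section{Background}
\label{sec:background}

\subsection{Spectral clustering}

Take a connected, undirected, weighted graph on $N\geq2$ nodes. Its Laplacian has eigenvalues $\lambda_1\leq\dots\leq\lambda_N$ and orthonormal eigenvectors $\bm{\chi}_1,\dots,\bm{\chi}_N$. Put $\bm{U}=(\bm{\chi}_1|\cdots|\bm{\chi}_k)$, and write $\bm{\delta}_i$ for the $i$-th coordinate vector of $\mathbb{R}^N$. Spectral clustering uses the features and distances
\begin{equation}
 \bm{f}_i=\bm{U}^\top\bm{\delta}_i,\qquad D_{ij}=\|\bm{f}_i-\bm{f}_j\|.
\end{equation}

\subsection{Graph filtering of random signals}

As in~\cite{source}, the ideal low-pass filter with cut-off $\lambda_k$ is the operator\footnote{This identification, made in~\cite{source}, presumes that $\lambda_{k+1}\neq\lambda_k$. In case of a tie, everything below still holds for $\bm{U}\bm{U}^\top$. It also holds for the filter that passes all eigenvalues $\lambda\leq\lambda_k$, with $\bm{U}$ containing all the corresponding modes.}
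$\bm{H}_{\lambda_k}=\bm{U}\bm{U}^\top$. Let $\bm{R}\in\mathbb{R}^{N\times\eta}$ have independent $\mathcal{N}(0,1/\eta)$ entries. Its $\eta$ columns are the random signals, and filtering them gives the features
\begin{equation}
 \tilde{\bm{f}}_i=(\bm{H}_{\lambda_k}\bm{R})^\top\bm{\delta}_i=\bm{R}^\top\bm{U}\bm{f}_i\in\mathbb{R}^\eta.
\end{equation}

\section{Estimating the distances}
\label{sec:main}

\subsection{A differential inequality for the failure probability}

The following is the main result of~\cite{source}. We spell out the condition $\epsilon<3/2$, implicit there, which just says that $\eta_0$ is defined and positive (see Section~\ref{subsec:range}).

\medskip
\noindent\textbf{Proposition:}
\textit{Suppose that $0<\epsilon<3/2$, $\beta>0$ and
\begin{equation}
 \eta\geq\eta_0=\frac{4+2\beta}{\epsilon^2/2-\epsilon^3/3}\log N.
\end{equation}
Then, outside an event of probability at most $N^{-\beta}$, all pairs $(i,j)$ satisfy
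\begin{equation}
\label{eq:goal}
 (1-\epsilon)D_{ij}^2\leq\|\tilde{\bm{f}}_i-\tilde{\bm{f}}_j\|^2\leq(1+\epsilon)D_{ij}^2.
\end{equation}}

\begin{proof}
If $D_{ij}=0$, all terms of~\eqref{eq:goal} vanish. Otherwise $\bm{u}=\bm{U}(\bm{f}_i-\bm{f}_j)/D_{ij}$ is a unit vector, and~\eqref{eq:goal} says that $Z=\|\bm{R}^\top\bm{u}\|^2$ satisfies $|Z-1|\leq\epsilon$.

Put $a=\eta/2$. The vector $\bm{R}^\top\bm{u}$ has independent $\mathcal{N}(0,1/\eta)$ entries, so its density is proportional to $e^{-a\|\bm{x}\|^2}$. As the ball $\{\|\bm{x}\|^2\leq z\}$ has volume proportional to $z^a$, the density of $Z$ is $q(z)=cz^{a-1}e^{-az}$ for $z>0$, with $c$ a constant, and $q(z)=0$ for $z\leq0$. The function $zq(z)$ is continuous, vanishes at $\pm\infty$, and satisfies
\begin{equation}
\label{eq:identity}
 \big(zq(z)\big)'=a(1-z)\,q(z)\qquad(z\neq0).
\end{equation}

Now let the tolerance vary, and set $p(s)=\mathbb{P}(|Z-1|>s)$. This function is positive and continuous, with $p(0)=1$. For $0<s\neq1$ we have $-p'(s)=q(1-s)+q(1+s)$, and integrating~\eqref{eq:identity} gives the equality in
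\begin{equation}
\label{eq:key}
\begin{aligned}
 as\,p(s)&\leq\int_{|z-1|>s}a|z-1|\,q(z)\,dz\\
 &=(1-s)\,q(1-s)+(1+s)\,q(1+s)\;\leq\;-(1+s)\,p'(s).
\end{aligned}
\end{equation}
Divide by $(1+s)p(s)$, integrate from $0$ to $\epsilon$, and use $\frac{1}{1+s}\geq1-s$:
\begin{equation}
\label{eq:integrated}
 -\log p(\epsilon)\geq a\int_0^\epsilon\frac{s\,ds}{1+s}
 \geq a\left(\frac{\epsilon^2}{2}-\frac{\epsilon^3}{3}\right)\geq(2+\beta)\log N.
\end{equation}
Each pair thus violates~\eqref{eq:goal} with probability at most $N^{-2-\beta}$, and there are fewer than $N^2/2$ pairs $i<j$.
\end{proof}

\noindent\textbf{Consequence:} The proof bounds the failure probability by $N^{-\beta}/2$, half of the stated value. The gain comes from handling the two tails together: their probabilities sum to $1$ at $s=0$, so the customary factor $2$ never appears.

\subsection{The range of $\epsilon$}
\label{subsec:range}

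The statement in~\cite{source} only writes $\epsilon>0$, but no valid case has been left out. At $\epsilon=3/2$ the threshold $\eta_0$ is undefined. For $\epsilon>3/2$ it is negative, so one could fix $\eta$ and let $\beta\to\infty$. As soon as some $D_{ij}\neq0$, the statement would then force $p(\epsilon)=0$, which is false.

A version valid for every $\epsilon>0$ follows by evaluating the integral in~\eqref{eq:integrated} exactly. The conclusion holds whenever
\begin{equation}
 \eta\geq\frac{4+2\beta}{\epsilon-\log(1+\epsilon)}\log N.
\end{equation}
This threshold is smaller than $\eta_0$ for $0<\epsilon<3/2$. Its denominator is the one given by the fully optimised Chernoff bound~\cite{RN,GP}, so the shorter argument loses nothing in the exponent.

\section{Comparison with earlier proofs}
\label{sec:comparison}

Once the lemma quoted in~\cite{source} is written out, the classical proof shares two steps with ours: the reduction to $Z$ and the union bound. Between them, it has to:
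\begin{enumerate}
 \item compute $\mathbb{E}\,e^{tZ}=(1-t/a)^{-a}$ for $t<a$;
 \item apply Markov's inequality to $e^{tZ}$ to bound the upper tail;
 \item optimise the free parameter, which gives $t=a\epsilon/(1+\epsilon)$;
 \item prove the Taylor estimate $\log(1+\epsilon)\leq\epsilon-\epsilon^2/2+\epsilon^3/3$;
 \item start again with $t<0$ for the lower tail, and either repeat steps 3 and 4 or prove that the resulting bound is dominated by the first one.
\end{enumerate}
Here these five steps are replaced by the derivative~\eqref{eq:identity} and the chain~\eqref{eq:key}--\eqref{eq:integrated}. Apart from the hypothesis on $\eta$, the only estimates in that chain are $s\leq|z-1|$ on the domain of integration, $1-s\leq1+s$, and $1-s^2\leq1$. No auxiliary parameter is chosen, and the constant $c$ is never computed. The denominator of $\eta_0$ arises directly as $\int_0^\epsilon s(1-s)\,ds$.

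The argument of~\cite{RN} also avoids exponential moments. For even $\eta$ and $s<1$, its two tail bounds add up to the bound on $as\,p(s)$ by endpoint densities in~\eqref{eq:key}. It obtains them from the gamma--Poisson relation and two series estimates, compares one tail with the other, and ends with an implicit condition on $\eta$ involving a factorial. The last inequality of~\eqref{eq:key} makes it unnecessary to estimate or compare these densities.

\section{Conclusion}
\label{sec:conclusion}

The distance guarantee of~\cite{source}, with its exact constants, follows from the single inequality $as\,p(s)\leq-(1+s)\,p'(s)$. Since $\bm{u}$ could be any unit vector, the same lines prove the Gaussian Johnson--Lindenstrauss lemma. The argument does use that the signals are Gaussian, as they are in~\cite{source}. We do not know whether it has an equally short counterpart for the discrete signals of~\cite{Ach}.

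\end{document}
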